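# A Sharp Threshold for Learning the Largest Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based softmax losses are meant to produce classes that are compact and far apart. Zhou et al. (2022) proved that their generalized margin softmax loss attains the largest class and sample margins when the data are balanced, the number of classes $k$ is at most $d+1$ in feature dimension $d$, and the target logit has slope at least $1/2$. We find the exact threshold for this slope, for all $k$, $d$ and class sizes. It is $\cos^2(\theta^*/2)$, where $\theta^*$ is the best-packing angle of $k$ points on the sphere. Suppose that the loss can be driven to zero. Above the threshold, global minimizers approach the largest margins as the scale grows. Below it, all prototypes merge and both margins vanish, at explicit rates. In particular, ArcFace with angular margin $m$ learns the largest margins if $\cos m>\cos^2(\theta^*/2)$ and collapses if the inequality is reversed. For $3\le k\le d$ we give a necessary and sufficient condition at every finite scale, with arbitrary class sizes and per-sample parameters. For exponentially many classes we find the scale at which features separate from their prototypes.

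## 1 Introduction

NormFace (Wang et al., 2017), CosFace (Wang et al., 2018), ArcFace (Deng et al., 2019) and normalized SphereFace (Liu et al., 2017) compare a unit feature with unit class prototypes. They differ in how they transform the logit of the correct class. Zhou et al. (2022) analyzed them together through the generalized margin softmax (GM-Softmax) loss, treating features as free variables. Their main result, Theorem 3.2, assumes balanced classes, $k\le d+1$, and slopes $\alpha_1\ge\max\{1/2,\alpha_2\}$. It concludes that every minimizer has the largest class and sample margins. They deduce that the four losses have the same minimizers.

Those minimizers are the regular simplices of neural collapse (Papyan et al., 2020). Similar theorems hold for normalized cross-entropy and its variants (Lu & Steinerberger, 2022; Yaras et al., 2022; Koromilas et al., 2026). Face recognition, however, has far more classes than dimensions. In that regime, Jiang et al. (2024) reduced cross-entropy at large scale to a max-min problem. They conjectured its equivalence with best packing, and proved it for $d=2$ and $k\le d+1$. Alcala et al. (2026) settled $d+2\le k\le 2d$. Both works leave the target logit unchanged.

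Changing that logit can do harm. Zhang et al. (2023) found that some margin parameters lead to degenerate minima, and proposed regularizers against them. Lee et al. (2024) proved a transition from the simplex to an antipodal configuration for the sigmoid loss, with no more pairs than dimensions. This raises the question we study: *for given $k$ and $d$, exactly which margin-based losses learn the largest margins?* Our contributions are as follows.

- We prove that the threshold on the slope is $\cos^2(\theta^*/2)$, for all $k$, $d$ and class sizes (Theorem 3.1). Sufficiency holds for general margin functions. Sharpness holds for convex ones, including GM-Softmax with equal slopes and ArcFace. The constant $1/2$ is insufficient as soon as $k>2d$.
- For balanced data, both margins converge at rate $O(1/s)$ in the scale $s$, and the dichotomy is exact at every $s$ when $k\le d+1$ (Theorem 3.3). With exponentially many classes, we compute the optimal risk to leading order for general margin functions (Theorem 3.4).
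- For imbalanced data, we replace the zero-centroid assumption of Zhou et al. by a condition on the loss parameters. It is necessary and sufficient when $3\le k\le d$ (Theorem 3.5).

## 2 Margins and the Critical Slope

Let $d,k\ge2$. There are $N$ samples with labels $y_i$, and class $j$ has $n_j\ge1$ samples. The prototypes $w_1,\dots,w_k$ and features $z_1,\dots,z_N$ range freely over $\mathbb S^{d-1}$. Put $t_i=w_{y_i}^\top z_i$.

A *margin function* is a Hölder continuous map $\psi:[-1,1]\to\mathbb R$. Its risk at scale $s>0$ is
$$
L=\frac1N\sum_i\ell_i,\qquad \ell_i=\log\Big(1+\sum_{j\ne y_i}e^{s(w_j^\top z_i-\psi(t_i))}\Big),\tag{2.1}
$$
and its *slope* is
$$
\kappa=\inf_{-1\le t<1}\frac{\psi(1)-\psi(t)}{1-t}.
$$
If $\psi$ is convex, then $\kappa=(\psi(1)-\psi(-1))/2$. Minimizers are global unless we say otherwise. **Proofs are in Appendix A.**

### 2.1 Class Margin

Following Zhou et al., the class margin is $m_c=\min_{j\ne l}\angle(w_j,w_l)$. Let $\theta^*$ be its maximum, which is the optimal angle in the Tammes problem. Define
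$$
c^*=\cos\theta^*,\qquad \alpha^*=\frac{1+c^*}{2}=\cos^2\frac{\theta^*}{2}.
$$
We call $\alpha^*$ the *critical slope*. The bounds of Rankin (1955) give
$$
\alpha^*=\frac{k-2}{2k-2}\quad(k\le d+1),\qquad \alpha^*=\frac12\quad(d+2\le k\le2d),\qquad \alpha^*>\frac12\quad(k>2d).
$$
For fixed $d$, $\alpha^*\to1$ as $k\to\infty$.

### 2.2 Sample Margin

The sample margin is $\gamma_i=t_i-\max_{j\ne y_i}w_j^\top z_i$, and $\gamma_{\min}=\min_i\gamma_i$. We connect it to packing through the bisector of a feature and its prototype.

**Lemma 2.1.** *Write $w_i+z_i=2a_iu_i$ with $a_i\ge0$ and $\|u_i\|=1$, for $i=1,2$. Let $\lambda=(1+u_1^\top u_2)/2$. Then*
$$
\|w_2+z_1\|+\|w_1+z_2\|\ge2\sqrt\lambda\,(a_1+a_2).
$$

Two kinds of configuration compete. An *aligned best packing* has $m_c=\theta^*$ and $z_i=w_{y_i}$. For $k\le d+1$ we call it an *aligned simplex*. A *polar collapse* (cf. Zhang et al., 2023) has all prototypes at one point and all features at its antipode.

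**Proposition 2.2.** *For every convex margin function $\psi$,*
$$
\max_{w,z}\ \min_{i,\ j\ne y_i}\big[\psi(t_i)-w_j^\top z_i\big]=g:=\max\{\psi(1)-c^*,\ \psi(-1)+1\}.
$$

Taking $\psi(t)=t$ shows that the largest sample margin is $1-c^*$. The proposition also shows that, for convex $\psi$, the minimal risk tends to zero as $s\to\infty$ if and only if $g>0$.

Theorem 2.2 of Zhou et al. already asserts a link between sample margins and best packing. Its proof holds the nearest competing prototype fixed while optimizing the feature, and we do not rely on it.

## 3 The Threshold for Learning the Largest Margins

Put $\rho=N/\min_jn_j$ and $\varepsilon=\log(2\rho k)/s$. Our main result is the following.

**Theorem 3.1.** *Fix any $k$, $d$, class sizes and margin function $\psi$.*

**(a)** *Suppose $\kappa>\alpha^*$ and $\psi(1)>c^*$. As $s\to\infty$, uniformly over the minimizers of (2.1),*
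$$
m_c\to\theta^*,\qquad\gamma_{\min}\to1-c^*,\qquad\max_i\|z_i-w_{y_i}\|\to0 .
$$
*Moreover, with $\kappa'=\min\{\kappa,1\}$, every minimizer has $\gamma_{\min}\ge\big(2(\kappa'-\alpha^*)-\varepsilon\big)/\kappa'$ once $\varepsilon\le\psi(1)-c^*$.*

**(b)** *Suppose $\psi$ is convex, $0\le\kappa<\alpha^*$ and $\psi(-1)>-1$. Once $\varepsilon\le\psi(-1)+1$, every minimizer satisfies*
$$
\max_{j,l}\|w_j-w_l\|^2\le\frac{8\varepsilon}{\alpha^*-\kappa},\qquad\gamma_{\min}\le\frac{\varepsilon}{\alpha^*-\kappa}.
$$

For convex $\psi$, the two terms defining $g$ differ by $2(\kappa-\alpha^*)$. The side conditions in (a) and (b) therefore both say that the loss can be driven to zero. Under this one assumption, crossing the critical slope takes the limiting class margin from its maximum to zero. Section 4 shows that the assumption cannot be dropped. The transition does not appear for plain cross-entropy, whose slope $1$ always exceeds $\alpha^*$.

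**GM-Softmax.** The loss of Zhou et al. is
$$
L_i=-\log\frac{e^{s(\alpha_{i1}t_i+\beta_{i1})}}{e^{s(\alpha_{i2}t_i+\beta_{i2})}+\sum_{j\ne y_i}e^{sw_j^\top z_i}}.\tag{3.1}
$$
When the parameters do not depend on $i$, it equals $\ell_i+s(\alpha_1-\alpha_2)(1-t_i)$ up to a constant, with $\psi(t)=\alpha_2t+\beta_2$. Theorem 3.1 covers $\alpha_1=\alpha_2$. For $\alpha_1>\alpha_2$, the extra term is a spherical center loss (Wen et al., 2016), and it removes the threshold.

**Proposition 3.2.** *Let $\psi(1)>c^*$. Add $\mu(1-t_i)$ to each $\ell_i$, where $\mu=\mu(s)\ge\mu_0>0$. For all large $s$, every minimizer has $\cos m_c\le c^*+\varepsilon$ and $\gamma_{\min}\ge1-c^*-\varepsilon$.*

### 3.1 Class-Balanced Case

With equal class sizes, the conclusions become more precise.

**Theorem 3.3.** *Let the classes be balanced.*

**(a)** *Under the hypotheses of Theorem 3.1(a), there is $\delta>0$ such that, for all large $s$, every minimizer satisfies*
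$$
\max_i\|z_i-w_{y_i}\|\le e^{-\delta s},\qquad \cos m_c\le c^*+\frac{\log(2k^2)}s,\qquad \gamma_{\min}\ge1-c^*-\frac{\log(2k^2)}s .
$$

**(b)** *Let $k\le d+1$ and let $s>0$ be arbitrary. If $\kappa>\alpha^*$, the minimizers are exactly the aligned simplices. If $\psi$ is convex and $\kappa<\alpha^*$, they are exactly the polar collapses.*

The number $(k-2)/(2k-2)$ occurs as a sufficient bound inside the proof of Zhou et al., and part (b) adapts their use of Jensen's inequality. It shows that this bound is sharp.

We next let the number of classes grow with the scale. Let $M_d(x)$ be the mean of $e^{xe_1^\top u}$ over uniform $u\in\mathbb S^{d-1}$, and put
$$
f_d(t)=\log M_d\Big(s\frac{1+t}2\Big)-s\frac{1-t}2-s\psi(t).
$$

**Theorem 3.4.** *Let the classes be balanced, $\psi\le1$, $d\ge3$, $s\ge1$ and $k\ge e^{2s}$. Then*
$$
\min_tf_d(t)-\log s-6\ \le\ \min L-\log k\ \le\ \min_tf_{d-1}(t)+\log2 .
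$$
*Now fix $\psi$ and let $d\to\infty$ with $s/d\to\sigma\in(0,\infty)$. Then $(\min L-\log k)/d\to\min F$, where*
$$
F(t)=G\Big(\sigma\frac{1+t}2\Big)-\sigma\frac{1-t}2-\sigma\psi(t),\qquad G(x)=\max_{|\tau|<1}\Big[x\tau+\tfrac12\log(1-\tau^2)\Big].
$$
*For minimizers, the empirical distribution of the $t_i$ concentrates on $\arg\min F$. In particular, if $\psi(t)=\alpha t+\beta$ with $\frac12\le\alpha<1$, then $(1+t_i)/2$ concentrates at*
$$
\min\Big\{1,\ \frac{2\alpha-1}{4\sigma\alpha(1-\alpha)}\Big\}.
$$

In this regime, each such slope loses alignment once $s/d$ exceeds $(2\alpha-1)/(4\alpha(1-\alpha))$.

### 3.2 Class-Imbalanced Case

Imbalance distorts the simplex, and class-dependent loss parameters can counteract it. This has been studied for unnormalized models by Thrampoulidis et al. (2022) and Behnia et al. (2023). Zhou et al. recover the simplex by imposing $\sum_jw_j=0$. We determine when (3.1) produces it without that constraint. Define
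$$
p_i=\frac1{k-1+e^{s(\alpha_{i2}+\beta_{i2}+1/(k-1))}},\qquad h_i=\alpha_{i1}-\alpha_{i2}+p_i\big(1+(k-1)\alpha_{i2}\big),
$$
and consider two conditions:

- **(C1)** $\sum_{i:y_i=j}p_i$ has the same value $P$ for every class $j$.
- **(C2)** All $h_i$ are positive, and $\sum_ip_i^2/h_i\le2P$.

**Theorem 3.5.** *Let $k\le d+1$ and $s>0$, with arbitrary class sizes and real parameters in (3.1). If (C1) and (C2) hold, the aligned simplices minimize $\sum_iL_i$. They are the only minimizers if $\sum_ip_i^2/h_i<2P$.*

*Conversely, suppose $k\ge3$ and an aligned simplex is a local minimizer. Then (C1) holds. If $k\le d$, then (C2) holds as well.*

Under the hypotheses of Theorem 3.2 of Zhou et al., all $p_i$ are equal and $h_i\ge p_i(1+(k-1)\alpha_1)>kp_i/2$. Their theorem is therefore a special case. Their penalty on the squared norm of the centroid has zero gradient at a simplex, so (C1) remains necessary for every finite penalty weight.

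**Corollary 3.6.** *Let the class sizes be arbitrary.*

**(a)** *Let $3\le k\le d+1$, and let class $j$ use the margin function $\alpha t+\beta_j$ with $\alpha>\alpha^*$. The minimizers are the aligned simplices if and only if $k-1+e^{s(\alpha+\beta_j+1/(k-1))}$ is proportional to $n_j$.*

**(b)** *For any $k$ and $d$, let $\psi$ satisfy the hypotheses of Theorem 3.1(a), and let class $j$ use $\psi+(\log n_j)/s$. Then the conclusions of Theorem 3.3(a) hold.*

Offsets logarithmic in the class size are familiar from logit adjustment (Menon et al., 2021). Here they act on the target logit alone.

## 4 Examples

**Common losses.** Write $t=\cos\theta$, and take $0<m\le\pi/2$ for ArcFace. Theorem 3.1 gives the following behavior as $s\to\infty$.

| Loss | $\psi$ | $\kappa$ | Largest margins if | Collapse if |
|---|---|---|---|---|
| NormFace, CosFace | $t-m$ | $1$ | $m<1-c^*$ | |
| Normalized SphereFace | $\psi\le t$, $\psi(1)=1$ | $\ge1$ | always | |
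| GM-Softmax, equal slopes, no offset | $\alpha t$ | $\alpha$ | $\alpha>\alpha^*$ | $0\le\alpha<\alpha^*$ |
| ArcFace | $\cos(\theta+m)$ | $\cos m$ | $\cos m>\alpha^*$ | $\cos m<\alpha^*$ |
| Clipped ArcFace | $\cos\min\{\theta+m,\pi\}$ | $\cos^2(m/2)$ | $m<\theta^*$ | |

For ArcFace, $\psi(t)=t\cos m-\sqrt{1-t^2}\sin m$ is convex. For the clipped version, the quotient defining $\kappa$ equals $\cos m+\sin m\cot(\theta/2)\ge1$ when $\theta\le\pi-m$. It then decreases to $\cos^2(m/2)$.

**Planar features.** For $d=2$ we have $\alpha^*=\cos^2(\pi/k)$. Since $\cos^2(\pi/8)<\cos0.5<\cos^2(\pi/9)$, ArcFace with $m=0.5$ learns the regular polygon for $k\le8$ and collapses for $k\ge9$. NormFace learns the polygon for every $k$. So the equivalence of these losses for $k\le d+1$ does not extend to all $k$.

**Face recognition sizes.** Take $d=512$ and $k=85{,}000$. The cap $\{u:e_1^\top u\ge x\}$ has measure at most $e^{-dx^2/2}$ (Ball, 1997), so greedy packing gives $c^*\le0.22$. Hence $1/2<\alpha^*\le0.61$, and the critical ArcFace margin lies between $0.91$ and $\pi/3$.

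**A loss that cannot vanish.** Take $d=2$, ten balanced classes and $\psi(t)=t-3$. Then $\kappa>\alpha^*$ but $g<0$. Since $\ell_i/s\to3-\gamma_i$ uniformly, minimizers asymptotically maximize the average sample margin. Placing one class opposite the other nine gives average $0.2$. With prototypes on a regular decagon, each sample margin is at most $1-\cos36^\circ<0.2$. Thus $m_c$ does not tend to $\theta^*$.

## 5 Conclusion

For a convex margin function with nonnegative slope whose loss can be driven to zero, the packing quantity $\cos^2(\theta^*/2)$ separates the largest margins from collapse. This holds for all dimensions, class numbers and class sizes.

Our results concern free features and do not describe training dynamics. For $k>d+1$, convergence to the largest class margin is asymptotic in $s$, with no explicit onset. We leave open the critical case $\kappa=\alpha^*$, a converse for nonconvex $\psi$, and the necessity of (C2) when $k=d+1$.

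## Appendix A: Proofs

**Notation.** After choosing one sample from each class, we index the chosen features by their classes. Write
$$
w_i=a_iu_i+v_i,\qquad z_i=a_iu_i-v_i,\qquad \|u_i\|=1,\qquad a_i\ge0,\qquad b_i=\|v_i\|,
$$
with $u_i$ arbitrary if $a_i=0$. Then $a_i^2=(1+t_i)/2$ and $b_i^2=(1-t_i)/2$. For $i\ne j$ put
$$
r_{ij}=\tfrac12\|w_j+z_i\|,\qquad\lambda_{ij}=\tfrac12(1+u_i^\top u_j),\qquad x_{ij}=w_j^\top z_i-\psi(t_i)=2r_{ij}^2-1-\psi(t_i).
$$
In this notation, Lemma 2.1 reads
$$
r_{ij}+r_{ji}\ge\sqrt{\lambda_{ij}}\,(a_i+a_j).\tag{A.1}
$$

### Proof of Lemma 2.1

The vectors $w_2+z_1$ and $w_1+z_2$ sum to $2(a_1u_1+a_2u_2)$. Apply the triangle inequality and the identity
$$
\|a_1u_1+a_2u_2\|^2=\lambda(a_1+a_2)^2+(1-\lambda)(a_1-a_2)^2.\qquad\square
$$

### Proof of Proposition 2.2

Choose one sample per class. By the definition of $\theta^*$, two of the $k$ bisectors have $\lambda_{ij}\ge\alpha^*$. By (A.1),
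$$
r_{ij}^2\ge\alpha^*a_i^2\quad\text{for some ordered pair }i\ne j.\tag{A.2}
$$
For this pair, $-x_{ij}\le H(t_i)$, where
$$
H(t)=\psi(t)+1-\alpha^*(1+t).
$$
Convexity gives $H\le\max\{H(1),H(-1)\}=g$. An aligned best packing attains $H(1)$, and a polar collapse attains $H(-1)$. $\square$

### Reduction to one sample per class

Given the prototypes of a minimizer, all features of a class minimize the same function on the sphere. We may therefore choose any sample from each class and copy its feature to the rest of that class. The result is again a minimizer. Since the choice is arbitrary, it suffices to prove Theorems 3.1 and 3.3(a) for all minimizers of
$$
\sum_{i=1}^k\Phi_i(S_i),\qquad S_i=\sum_{j\ne i}e^{sx_{ij}},\qquad\Phi_i(S)=n_i\log(1+S/\nu_i).
$$
Here $\nu_i=1$, except in Corollary 3.6(b), where $\nu_i=n_i$. We treat both cases at once. Put $\omega_i=n_i/\nu_i$ and $\rho=\sum_i\omega_i/\min_i\omega_i$, which agrees with the earlier definition when $\nu_i=1$. The function $\Phi_i$ is concave, vanishes at $0$, and satisfies
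$$
\frac{\omega_i}{1+S}\le\Phi_i'(S)\le\omega_i .
$$

**Lemma A.1.** *(i) Suppose some configuration has all $x_{ij}\le-g_0$, and $\varepsilon\le g_0$. Then every minimizer has $S_i\le2\rho(k-1)e^{-sg_0}\le1$. In particular, all $x_{ij}\le-g_0+\varepsilon$.*

*(ii) Modify a minimizer only on a set $B$ of classes. Let $T$ and $T'$ be the sums of $e^{sx_{ij}}$ over the ordered pairs meeting $B$, before and after the change. Then*
$$
T'\ge\frac{\min_i\omega_i}{\max_i\omega_i}\cdot\frac{T}{1+\max_iS_i}.
$$

*Proof.* (i) Comparison with the given configuration yields
$$
\omega_i\log(1+S_i)\le\sum_l\Phi_l(S_l)\le(k-1)e^{-sg_0}\sum_l\omega_l .
$$
Thus $\log(1+S_i)\le\rho(k-1)e^{-sg_0}\le1/2$. Now use $e^x-1\le2x$ on $[0,1]$.

(ii) Let $T_i,T_i'$ be the parts of $T,T'$ with first index $i$. The change in $S_i$ is $T_i'-T_i$. Minimality and concavity give $0\le\sum_i\Phi_i'(S_i)(T_i'-T_i)$. Apply the two bounds on $\Phi_i'$. $\square$

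### Proof of Theorem 3.1

**(a)** The definition of $\kappa$ gives
$$
x_{ij}\ge2r_{ij}^2-1-\psi(1)+2\kappa b_i^2.\tag{A.3}
$$
Since $a_i^2+b_i^2=1$, for every $\lambda$ we have
$$
x_{ij}\le2\lambda-1-\psi(1)\quad\Longrightarrow\quad r_{ij}^2\le\lambda a_i^2-(\kappa-\lambda)b_i^2.\tag{A.4}
$$
Apply Lemma A.1(i) with an aligned best packing and $g_0=\psi(1)-c^*$. Once $\varepsilon\le g_0$, every minimizer satisfies
$$
x_{ij}\le2\alpha^*-1-\psi(1)+\varepsilon.\tag{A.5}
$$

*The finite-scale bound.* By (A.3) and (A.5), $r_{ij}^2\le\alpha^*+\varepsilon/2-\kappa'b_i^2$. Hence
$$
\kappa'(t_i-w_j^\top z_i)=2\kappa'(a_i^2-r_{ij}^2)\ge2(\kappa'a_i^2-r_{ij}^2)\ge2(\kappa'-\alpha^*)-\varepsilon .
$$

*The limiting bisectors form a best packing.* Take any convergent sequence of minimizers with $s\to\infty$. For the rest of (a), the symbols $a_i,b_i,u_i,r_{ij},\lambda_{ij},x_{ij}$ refer to its limit.

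By (A.5), we can apply (A.4) with $\lambda=\alpha^*$ to every pair. If $a_i=0$, this would give $r_{ij}^2<0$. So $a_i>0$ and $r_{ij}\le\sqrt{\alpha^*}\,a_i$. Then (A.1) gives $\lambda_{ij}\le\alpha^*$ for all $i\ne j$. Thus $u_1,\dots,u_k$ is a best packing.

*Every class is aligned.* Suppose $B=\{i:b_i>0\}$ is nonempty. For each pair meeting $B$, we claim that
$$
\max\{x_{ij},x_{ji}\}>u_i^\top u_j-\psi(1).\tag{A.6}
$$
Otherwise (A.4) applies in both orders with $\lambda=\lambda_{ij}<\kappa$. It gives $r_{ij}\le\sqrt{\lambda_{ij}}\,a_i$ and $r_{ji}\le\sqrt{\lambda_{ij}}\,a_j$. At least one of these is strict, contradicting (A.1).

Now modify each minimizer in the sequence by placing both the prototype and the feature of class $i$ at $u_i$, for every $i\in B$. For $j\notin B$, both vectors already converge to $u_j$. So the two new exponents of a pair meeting $B$ converge to $u_i^\top u_j-\psi(1)$.

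By (A.6), the ratio of that pair's new contribution to its old contribution tends to zero. There are finitely many pairs, so $T'/T\to0$. Since all $S_i\le1$, this contradicts Lemma A.1(ii).

Every limit is therefore an aligned best packing. Compactness gives the uniform convergence.

**(b)** Convexity gives $\psi(t_i)\le\psi(-1)+2\kappa a_i^2$. Apply Lemma A.1(i) with a polar collapse and $g_0=\psi(-1)+1$. We obtain
$$
r_{ij}^2-\kappa a_i^2\le\varepsilon/2\qquad(i\ne j).
$$
Let $i$ be the first index of the pair in (A.2), and put $\eta=\varepsilon/(2(\alpha^*-\kappa))$. Then $a_i^2\le\eta$, so $\gamma_{\min}\le1+t_i\le2\eta$.

For every $j\ne i$ we also have $r_{ij}^2\le\kappa\eta+\varepsilon/2=\alpha^*\eta\le\eta$. Thus all prototypes, including $w_i$, lie within $2\sqrt\eta$ of $-z_i$. Their squared diameter is at most $16\eta$. $\square$

### Proof of Proposition 3.2

At a minimizer, all samples of a class have the same regularized loss. Comparison with an aligned best packing gives, for every sample,
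$$
\ell_i+\mu(1-t_i)\le\rho(k-1)e^{-s(\psi(1)-c^*)}.
$$
Both terms on the left are nonnegative. So $\|z_i-w_{y_i}\|$ is exponentially small in $s$. As in Lemma A.1(i), for large $s$ and $j\ne y_i$,
$$
w_j^\top z_i\le c^*+\psi(t_i)-\psi(1)+\frac{\log(2\rho(k-1))}s.\tag{A.7}
$$
By Hölder continuity, $\psi(t_i)-\psi(1)$ is exponentially small as well. Hence $\cos m_c$ and $1-\gamma_{\min}$ exceed $c^*+s^{-1}\log(2\rho(k-1))$ by at most an exponentially small amount. For large $s$ this amount is below $s^{-1}\log\frac k{k-1}$. $\square$

### Proof of Theorem 3.3

**(a)** We use only that the $\omega_i$ are equal, so $\rho=k$. Now $a_i,b_i,u_i$ refer to the minimizer at scale $s$. Theorem 3.1(a) gives $b_i=o(1)$ and $\lambda_{ij}\le\alpha^*+o(1)$. We have
$$
\tfrac12(w_j^\top z_i+w_i^\top z_j)=a_ia_ju_i^\top u_j-v_i^\top v_j\ge a_ia_ju_i^\top u_j-\tfrac12(b_i^2+b_j^2).\tag{A.8}
$$
Also $a_ia_j=1-(\frac12+o(1))(b_i^2+b_j^2)$ and $\psi(t_i)\le\psi(1)-2\kappa b_i^2$. Therefore
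$$
\tfrac12(x_{ij}+x_{ji})\ge u_i^\top u_j-\psi(1)+(\kappa-\lambda_{ij}-o(1))(b_i^2+b_j^2).\tag{A.9}
$$
For large $s$, the last coefficient is at least $\eta=(\kappa-\alpha^*)/2$.

Suppose $\max_ib_i$ does not decay exponentially, uniformly over minimizers. Then $s^{-1}\log\max_ib_i\to0$ along some sequence with $s\to\infty$. Pass to a subsequence on which each $s^{-1}\log b_i$ converges in $[-\infty,0]$. Let $B\ne\emptyset$ be the set of classes with limit $0$. Then $b:=\min_{i\in B}b_i=e^{-o(s)}$, while $b_j$ is exponentially small for $j\notin B$.

Replace $w_i$ and $z_i$ by $u_i$ for $i\in B$. By Hölder continuity, the new exponents equal $u_i^\top u_j-\psi(1)+O(e^{-\delta's})$ for some $\delta'>0$. The AM–GM inequality and (A.9) give
$$
T'\le T\exp\big(-s\eta b^2+O(se^{-\delta's})\big).
$$
On the other hand, Lemma A.1 gives
$$
T'\ge Te^{-\max_iS_i}\ge T\exp\big(-2k^2e^{-s(\psi(1)-c^*)}\big).
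$$
Together these force $b$ to be exponentially small, a contradiction.

This proves the first bound. Lemma A.1(i) gives (A.7), and the two margin bounds follow as in Proposition 3.2.

**(b)** Let $\bar w=\frac1k\sum_jw_j$ and $q_i=(k\bar w^\top z_i-t_i)/(k-1)$, the mean of the competing inner products. Write $\langle\cdot\rangle$ for the average over samples. Balance gives $\langle w_{y_i}\rangle=\bar w$, so
$$
\big\langle1+q_i-\alpha^*(1+t_i)\big\rangle=\frac{k\,\langle1-t_i+2\bar w^\top z_i\rangle}{2(k-1)}=\frac{k\,\langle\|z_i-w_{y_i}+2\bar w\|^2\rangle}{4(k-1)}=:D\ge0 .
$$
Apply Jensen's inequality first over competing classes and then over samples:
$$
L\ge\log\big(1+(k-1)e^{s(D-\langle H(t_i)\rangle)}\big)\ge\log\big(1+(k-1)e^{-s\max H}\big).
$$

If $\kappa>\alpha^*$, then $H(t)\le H(1)-(\kappa-\alpha^*)(1-t)$, and aligned simplices attain the bound. Equality forces $t_i=1$ and $D=0$, hence $\bar w=0$. It also forces the competing inner products of each sample to coincide. They therefore equal $-1/(k-1)$.

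If $\psi$ is convex and $\kappa<\alpha^*$, then $H(t)\le H(-1)-(\alpha^*-\kappa)(1+t)$, and polar collapses attain the bound. Equality forces $z_i=-w_{y_i}$ and $D=0$. Hence every prototype equals $\bar w$. $\square$

### Proof of Theorem 3.4

*Lower bound.* We show that every configuration satisfies
$$
L\ge\log k+\frac1N\sum_if_d(t_i)-\log s-6.\tag{A.10}
$$
The data split into groups containing one sample per class, and it suffices to treat one group.

For $x\ge0$ and real weights $\xi_i$,
$$
\sum_{i,j}\xi_i\xi_je^{xu_i^\top u_j}\ge M_d(x)\Big(\sum_i\xi_i\Big)^2.\tag{A.11}
$$
This is the classical optimality of the uniform measure, used for example by Wang & Isola (2020). To prove it, apply positive semidefiniteness of the kernel $e^{xu^\top u'}$ to $\sum_i\xi_i\delta_{u_i}$ minus the uniform measure of the same mass.

Partition $[0,1]$ into $\lceil s\rceil\le2s$ intervals of length at most $1/s$. Let $I$ be a nonempty set consisting of the $n$ classes whose $a_i$ lies in one interval, and fix a point $a$ of that interval. For $i,j\in I$, including $i=j$, put
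$$
A_{ij}=e^{s(w_j^\top z_i+b_i^2)},\qquad R_i=\sum_{j\in I}A_{ij}.
$$
By (A.8) and $|a_ia_j-a^2|\le2/s$, we have $\sqrt{A_{ij}A_{ji}}\ge e^{-2}e^{sa^2u_i^\top u_j}$. Using AM–GM, then (A.11), then AM–GM again,
$$
n\ge\sum_{i,j\in I}\sqrt{\frac{A_{ij}A_{ji}}{R_iR_j}}\ge e^{-2}M_d(sa^2)\Big(\sum_{i\in I}R_i^{-1/2}\Big)^2\ge e^{-2}M_d(sa^2)\,n^2\prod_{i\in I}R_i^{-1/n}.
$$
Since $\log M_d$ is $1$-Lipschitz, it follows that
$$
\sum_{i\in I}\log R_i\ge n\log n+\sum_{i\in I}\big(\log M_d(sa_i^2)-4\big).
$$

Next, $\sum_{j\ne i}e^{sw_j^\top z_i}\ge(k-1)e^{-s}\ge e^{st_i}/2$. So this sum is at least one third of the sum over all $j$, which gives
$$
\ell_i\ge\log R_i-sb_i^2-s\psi(t_i)-\log3 .
$$
Sum over the intervals and use $\sum_I|I|\log|I|\ge k\log(k/(2s))$. Since $4+\log6<6$, this proves (A.10).

*Upper bound.* We use the two-cone construction of Lee et al. (2024) and Bangachev et al. (2025),* with random directions. Given $t$, put $a=\sqrt{(1+t)/2}$ and $b=\sqrt{(1-t)/2}$. Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from $\mathbb S^{d-2}$. Set $w_j=(a\zeta_j,b)$ and $z_i=(a\zeta_{y_i},-b)$. Then $t_i=t$, and Jensen's inequality gives
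$$
\mathbb EL\le\log\big(1+ke^{f_{d-1}(t)}\big)\le\log2+\log k+f_{d-1}(t).
$$
The last step uses $f_{d-1}\ge-2s$ and $k\ge e^{2s}$.

*The limit.* One coordinate of a uniform point of $\mathbb S^{d-1}$ has density proportional to $(1-\tau^2)^{(d-3)/2}$. By Laplace's method, both $d^{-1}\log M_d(dx)$ and $d^{-1}\log M_{d-1}(dx)$ tend to $G(x)$. The convergence is locally uniform because these functions are $1$-Lipschitz.

Thus $f_d/d$ and $f_{d-1}/d$ tend uniformly to $F$, which gives the limiting risk. By (A.10), minimizers also satisfy $\frac1N\sum_iF(t_i)\le\min F+o(1)$. As $F$ is continuous, the concentration statement follows.

Finally, let $\psi(t)=\alpha t+\beta$ and $y=(1+t)/2$. Up to a constant, $F=G(\sigma y)-\sigma(2\alpha-1)y$. We have $G'(x)=\tau$ when $x=\tau/(1-\tau^2)$, so $G$ is strictly convex. Setting $\tau=2\alpha-1$ and restricting to $y\le1$ gives the stated minimizer. $\square$

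### Proof of Theorem 3.5

The loss $L_i$ is smooth and convex in the $k$ inner products $w_j^\top z_i$. At an aligned simplex, its derivative is $-s(h_i-p_i)$ in $t_i$ and $sp_i$ in each competing inner product. Let $L_i^*$ be its value there. Summing the tangent inequalities gives
$$
\sum_i(L_i-L_i^*)\ge s\Lambda,\qquad\Lambda=\sum_i\big[h_i(1-t_i)+kp_i\bar w^\top z_i\big].\tag{A.12}
$$
The two sides differ by at most a constant times the sum of the squared changes in the inner products.

*Sufficiency.* Under (C1), $\sum_ip_iw_{y_i}=kP\bar w$. Use $1-t_i=\frac12\|z_i-w_{y_i}\|^2$ and complete the square:
$$
\Lambda=\sum_i\frac{h_i}2\Big\|z_i-w_{y_i}+\frac{kp_i}{h_i}\bar w\Big\|^2+\frac{k^2}2\Big(2P-\sum_i\frac{p_i^2}{h_i}\Big)\|\bar w\|^2 .
$$
This is nonnegative by (C2). If the inequality in (C2) is strict, every minimizer has $\bar w=0$ and $z_i=w_{y_i}$. With $t_i=1$ fixed, $L_i$ is strictly convex in the competing inner products. Equality in (A.12) then forces them all to be $-1/(k-1)$.

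*Necessity of (C1).* At the simplex, $\sum_iL_i$ and $s\Lambda$ have the same gradient. Up to a multiple of $w_j$, the gradient of $\Lambda$ in $w_j$ is $V=\sum_ip_iw_{y_i}$. Stationarity on the sphere makes $V$ parallel to every $w_j$, so $V=0$ because $k\ge3$. Every linear relation among the vertices of a regular simplex has equal coefficients. This gives (C1).

*Necessity of (C2).* If $k\le d$, choose a unit vector $e$ orthogonal to the simplex. For arbitrary real $\xi_i$, consider
$$
w_j(\tau)=w_j\cos\tau+e\sin\tau,\qquad z_i(\tau)=w_{y_i}\cos(\xi_i\tau)+e\sin(\xi_i\tau).
$$
All inner products change by $O(\tau^2)$, so
$$
\sum_i(L_i-L_i^*)=s\tau^2\sum_i\Big[\frac{h_i}2(\xi_i-1)^2+kp_i\xi_i\Big]+O(\tau^4).
$$
The sum on the right must be nonnegative for all $\xi$. Since $p_i>0$, this forces $h_i>0$. Its minimum over $\xi$ is then $k^2P-\frac{k^2}2\sum_ip_i^2/h_i$, which gives (C2). $\square$

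### Proof of Corollary 3.6

(a) The proportionality condition is exactly (C1). When it holds,
$$
\sum_i\frac{p_i^2}{h_i}=\frac{kP}{1+(k-1)\alpha}<2P,
$$
because $\alpha>(k-2)/(2k-2)$. Both directions now follow from Theorem 3.5.

(b) This is the case $\nu_i=n_i$ of the reduction, in which every $\omega_i$ equals $1$. The proofs of Theorems 3.1(a) and 3.3(a) cover it. $\square$

---

\* K. Bangachev, G. Bresler, I. Noman, Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552, 2025.
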